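# A Convergence Criterion for a Sparse Approximation Network with Discontinuous or Non-Separable Tame Activations

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Locally Competitive Algorithm (LCA) is a continuous-time network for sparse approximation. We study its convergence when the activation may jump and may couple several nodes. The activation is the subdifferential of a tame (locally o-minimal) convex function, subject to a structural condition. This condition holds for all entry-wise activations of this kind, all locally Lipschitz ones, continuous group and singular value shrinkage, and selection of the $k$ largest entries. For any symmetric interconnection matrix, we prove that the states of all bounded Filippov trajectories converge if and only if the activation is strictly monotone on the set of fixed points. The criterion holds automatically for continuous activations in this class. For LCA thresholding functions with jumps, it holds under an explicit generic condition, and the part of the state above threshold converges for all data. The structural condition cannot be dropped: for Hölder exponents arbitrarily close to one, we construct an LCA with a Hölder continuous semialgebraic activation and a bounded trajectory that does not converge.

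## I. INTRODUCTION

In sparse approximation, one seeks coefficients $a\in\mathbb R^N$, most of them zero, such that $\Phi a$ is close to a signal $y\in\mathbb R^M$. The dictionary $\Phi$ has unit-norm columns $\Phi_n$. The Locally Competitive Algorithm (LCA) of [1] computes such coefficients with the network

$$\dot u(t)=-u(t)-Wa(t)+b,\qquad a(t)\in T(u(t)),\tag{1}$$

where $W=\Phi^T\Phi-I$ and $b=\Phi^Ty$. We call $u$ the state, $a$ the output and $T$ the activation. We study (1) for any symmetric $W$ and any $b$, and reserve the name LCA for the choice above.

Throughout, $T=\partial\psi$ for a convex function $\psi:\mathbb R^N\to\mathbb R$ with conjugate $\psi^*$. The associated objective is

$$V(a)=\tfrac12\langle a,Wa\rangle-\langle b,a\rangle+\psi^*(a).\tag{2}$$

For the LCA, this equals $\frac12\|y-\Phi a\|^2+C(a)$ up to a constant, where $C=\psi^*-\frac12\|\cdot\|^2$ is a possibly nonconvex penalty whose proximal map is $T$. A *fixed point* is a pair $(u,a)$ with $a\in T(u)$ and $u+Wa=b$.

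Balavoine, Rozell and Romberg [2] state that the LCA state and output converge even when the fixed points are not isolated. Their activation is an entry-wise, continuous, subanalytic thresholding function with locally bounded slope. Tang [3] pointed out gaps in their proof and established convergence for $\ell_1$ problems with a unique solution. Many useful activations fall outside this setting. Those for the $\ell_p$ penalties with $0\le p<1$ have jumps, and those for group sparsity or low rank are not entry-wise; see [1], [4] for LCA implementations of several such penalties.

Our main contribution is an exact criterion for convergence that permits both jumps and coupling. Its hypotheses are tameness (4) and a structural condition (5). Given tameness, condition (5) holds for every entry-wise activation and every locally Lipschitz activation, among others.

**Theorem 1.** *Let $W$ be symmetric and let $T$ satisfy (4) and (5). The following are equivalent.*

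*(i) The state of every bounded trajectory of (1) converges.*

*(ii) No trajectory has a nonconstant periodic state.*

*(iii) Any two fixed points $(u,a)$ and $(u',a')$ with $u\ne u'$ satisfy*

$$\langle u-u',a-a'\rangle>0.\tag{3}$$

*In that case each limit $u^*$ is the state of a fixed point, and the output converges whenever $T(u^*)$ is a singleton. If $T$ is single-valued, then (iii) holds for all $W$ and $b$. For the LCA, every trajectory is bounded under the shrinkage condition (6).*

The second result specializes to thresholding functions. Define the filtered output by $\hat a(t)=\int_0^te^{-(t-s)}a(s)\,ds$.

**Theorem 2.** *Consider the LCA with an entry-wise thresholding function $f$ satisfying (7), with jumps allowed. Along every trajectory:*

*(a) For all $\Phi$ and $y$, each function $\operatorname{sign}(u_n(t))\max\{|u_n(t)|-\lambda,0\}$ converges.*

*(b) If $f$ is continuous, then $(u(t),a(t))$ converges to a fixed point.*

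*(c) If all principal minors of $W$ of order at least two are nonzero and no $\Phi_n^Ty$ is a jump point of $f$, then $(u(t),\hat a(t))$ converges to a fixed point. For $M\ge2$, these conditions hold for almost every $(\Phi,y)$.*

Part (b) contains both theorems stated in [2], and our proofs do not use that paper's arguments. The third result shows that, for general non-separable activations, Lipschitz continuity cannot be replaced by Hölder continuity of any exponent below one.

**Theorem 3.** *Let $m\ge1$ be an integer and $\alpha=m/(m+1)$. There are a dimension $N$ and a semialgebraic convex function $\psi$ on $\mathbb R^N$, with globally $\alpha$-Hölder gradient, such that the LCA with $\Phi=[I,-I]$, $y=0$ and $T=\nabla\psi$ has a bounded trajectory whose state and output both fail to converge.*

Section II states the hypotheses and reviews related work. Section III develops the lemmas, and Section IV proves the theorems. Section V shows how (3) can fail for hard thresholding.

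## II. BACKGROUND

### A. Hypotheses

A *trajectory* consists of a locally absolutely continuous $u$ and a measurable $a$ on $[0,\infty)$, with $a(t)\in T(u(t))$ for all $t$ and with the differential equation in (1) holding almost everywhere (a.e.). These are the Filippov solutions, and they need not be unique. Since $T$ is bounded on bounded sets, $u$ is locally Lipschitz, and $a$ is bounded whenever $u$ is.

A function is *tame* if its restrictions to closed balls are all definable in one o-minimal expansion of the real field [5]. Examples include semialgebraic functions and locally bounded subanalytic functions. We assume that

$$\psi\text{ is tame}.\tag{4}$$

A primitive of a tame nondecreasing function on $\mathbb R$ is tame, because it is locally definable in the Pfaffian closure of the structure, which is o-minimal [6]. We use the following standard facts [5].

- The domain of a definable function has a finite partition into definable $C^2$ cells on which the function is $C^2$.
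- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces.

The structural condition requires, for every closed ball $K$, a map $h$ from $K$ to a Euclidean space such that

$$\|h(u)-h(u')\|^2\le\langle u-u',a-a'\rangle\quad\text{for }u,u'\in K,\ a\in T(u),\ a'\in T(u'),\tag{5a}$$

$$\text{only finitely many different sets }T(u)\text{ occur on each level set of }h.\tag{5b}$$

Such an $h$ is continuous by (5a). Lemma 1 supplies examples.

The shrinkage condition, used only to obtain boundedness, is

$$a_n\text{ lies between }0\text{ and }u_n\quad\text{for all }n,\ u\text{ and }a\in T(u).\tag{6}$$

Finally, a *thresholding function* with threshold $\lambda>0$ is a tame, odd, nondecreasing $f:\mathbb R\to\mathbb R$ such that

$$f=0\text{ on }[0,\lambda),\qquad f\text{ is strictly increasing on }(\lambda,\infty),\qquad f(x)\le x\text{ for }x\ge0.\tag{7}$$

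It defines the activation $T(u)=\prod_n[f(u_n-),f(u_n+)]$, which satisfies (4) and (6).

### B. The Łojasiewicz inequality

The Łojasiewicz inequality bounds the slope of an objective from below in terms of its value, and thereby bounds the length of gradient trajectories. Kurdyka [7] extended it to definable functions, and Bolte, Daniilidis and Lewis [8] to nonsmooth subanalytic functions.

Forti and Tesi [9] applied the method to networks with bounded, strictly increasing analytic activations. Lu and Wang [10] treated nonsmooth gradient systems; as discussed in [2], their network result requires bounded activations. For discontinuous activations, Forti and Nistri [11] proved convergence to a unique equilibrium under a diagonal stability condition. For symmetric $W$, diagonal stability means positive definiteness, whereas the LCA matrix has zero diagonal.

Related results come from optimization. The right side of (1) is the negative of the normal map. Ouyang and Milzarek [12] gave a Kurdyka–Łojasiewicz analysis of a discrete method based on this map for convex penalties, and the Lipschitz case of Theorem 1 is close in spirit to their work. System (1) is also a mirror flow. Niu [13] proved convergence of related flows in a smooth, uniformly positive Hessian metric. Chen, Fan and So [14] allowed separable metrics that become singular at a boundary, using the primitive of the square root of the metric as a coordinate. The scalar map $h$ in Lemma 1 is the same device.

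In our setting the metric may vanish on open sets, and the output is only measurable, so the chain rule is unavailable for $V(a(t))$. We instead compare a trajectory with its time shifts, an idea familiar from Zames and Falb [15]. We then adapt Kurdyka's curve selection argument [7] to a degenerate quadratic form on the graph of $T$. The counterexample uses the convex extension formula of Azagra, Le Gruyer and Mudarra [16].

## III. PRELIMINARIES

### A. The activation and the objective

For $a\in T(u)$ and $a'\in T(u')$, the product $\langle u-u',a-a'\rangle$ is the sum of the nonnegative Bregman gaps $\psi(u)-\psi(u')-\langle a',u-u'\rangle$ and $\psi(u')-\psi(u)-\langle a,u'-u\rangle$. Hence

$$\langle u-u',a-a'\rangle=0\iff a'\in T(u)\text{ and }a\in T(u').\tag{8}$$

**Lemma 1.** *Condition (5) is preserved by sums, by positive multiples, and by the operation $T\mapsto A^TT(A\,\cdot)$ for any matrix $A$. In particular, it can be checked block by block. It holds in each of the following cases.*

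*(a) $T$ is single-valued and locally Lipschitz.*

*(b) $N=1$ and $\psi$ is tame.*

*(c) $T$ applies a continuous, odd, nondecreasing tame function $f$ to the singular values of a matrix. One-column matrices give group shrinkage.*

*(d) $\psi(u)=\frac12\max_{|\Gamma|=k}\|u_\Gamma\|^2$, so that $T$ keeps the $k$ entries of largest magnitude.*

*Proof.* For a sum use $(h_1,h_2)$, for a multiple rescale $h$, and for a linear change use $h\circ A$.

(a) For a mollification $T_\delta$ of $T$ and $u,u'\in K$, we have $T_\delta(u)-T_\delta(u')=H(u-u')$. Here $H$ is symmetric and $0\preceq H\preceq LI$, with $L>0$ independent of small $\delta$. Since $H^2\preceq LH$, letting $\delta\to0$ shows that $h=T/\sqrt L$ works. This is the Baillon–Haddad inequality.

(b) Let $f$ be the right derivative of $\psi$ and put $h(x)=\int_0^x\sqrt{f'}$. For $x'<x$, the Cauchy–Schwarz inequality gives

$$(h(x)-h(x'))^2\le(x-x')\int_{x'}^xf'\le(x-x')(a-a').$$

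On $K$, the function $f$ is piecewise $C^1$. A level set of $h$ is therefore a point, or an interval on which $f$ is a step function with finitely many steps. This gives (5b).

(c) First let $f$ act on the eigenvalues of symmetric matrices $A=\sum\alpha_ip_ip_i^T$ and $A'=\sum\alpha'_jp'_jp_j'^T$. For any scalar function $g$,

$$p_i^T\big(g(A)-g(A')\big)p'_j=\big(g(\alpha_i)-g(\alpha'_j)\big)\,p_i^Tp'_j.$$

Apply this to $f$, to the identity, and to the function $h$ from (b). Expanding in the orthonormal basis $p_ip_j'^T$ gives (5a) for the matrix function $h(A)$. Since $f$ is continuous, $h(x)=h(x')$ implies $f(x)=f(x')$. Thus $h(A)=h(A')$ implies $f(A)=f(A')$, which gives (5b). The rectangular case follows through the linear map $U\mapsto\left(\begin{smallmatrix}0&U\\U^T&0\end{smallmatrix}\right)$.

(d) Let $h(u)$ list the $k$ largest magnitudes in decreasing order, and put $w=u'-u$. Split $[0,1]$ into finitely many intervals, of lengths $\ell_j$, on each of which one set $\Gamma_j$ attains the maximum at $u+tw$. There the convex function $t\mapsto\psi(u+tw)$ has second derivative $\|w_{\Gamma_j}\|^2$. Sorting is nonexpansive, so

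$$\|h(u')-h(u)\|^2\le\Big(\sum_j\ell_j\|w_{\Gamma_j}\|\Big)^2\le\sum_j\ell_j\|w_{\Gamma_j}\|^2\le\langle w,a'-a\rangle.$$

Each $T(u)$ is the convex hull of some signed permutations of $(h(u),0)$, which gives (5b). ∎

Along a trajectory, write

$$E(t)=V(a(t)),\qquad B(t,t')=\psi(u(t))+\psi^*(a(t'))-\langle u(t),a(t')\rangle\ge0,$$

$$P(t,s)=\langle u(t+s)-u(t),a(t+s)-a(t)\rangle=B(t+s,t)+B(t,t+s),$$

$$d_\mu(t)=\frac{\mu^3}{2}\int_0^\infty e^{-\mu s}P(t,s)\,ds.$$

A *test function* is a nonnegative Lipschitz function on $\mathbb R$ with compact support in $(0,\infty)$. The next lemma replaces the chain rule.

**Lemma 2.** *Suppose $\|u(t)\|+\|a(t)\|=O(e^{ct})$ for some $c\ge0$. Then every test function $\chi$ satisfies*

$$\limsup_{\mu\to\infty}\int\chi\,d_\mu\,dt\le\int\chi'E\,dt.\tag{9}$$

*In particular, $E$ agrees a.e. with a nonincreasing function $\bar E$. If the trajectory is bounded, then also*

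$$\beta(t):=\int_0^te^{-(t-s)}B(t,s)\,ds\longrightarrow0.\tag{10}$$

*Proof.* Since $\psi^*(a(t))=\langle u(t),a(t)\rangle-\psi(u(t))$, we have $E(t)=O(e^{2ct})$ and $B(t,t')=O(e^{2c\max(t,t')})$. For a.e. $t$, the subgradient inequality gives $\frac d{dt}\psi(u(t))=\langle a(t),\dot u(t)\rangle$. Hence $B$ is locally Lipschitz in its first argument, with

$$\partial_1B(t,t')=\langle a(t)-a(t'),\dot u(t)\rangle.$$

Substituting (1) and using the symmetry of $W$ gives

$$E(t')-E(t)=(B+\partial_1B)(t,t')+\tfrac12\big\langle a(t')-a(t),W(a(t')-a(t))\big\rangle.$$

The last term is symmetric in $t$ and $t'$. Exchanging the two times and subtracting therefore yields

$$2\big(E(t)-E(t')\big)=(B+\partial_1B)(t',t)-(B+\partial_1B)(t,t').$$

Multiply by $\chi(t)e^{-\mu(t'-t)}$ with $\mu>2c$, and integrate over $t<t'$. Integrate each derivative by parts in its own variable. The boundary terms vanish because $B(t,t)=0$. With $s=t'-t$, we obtain

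$$\begin{aligned}&\iint e^{-\mu s}\Big[(\mu+1)\chi(t)B(t+s,t)+\big((\mu-1)\chi(t)+\chi'(t)\big)B(t,t+s)\Big]ds\,dt\\&\qquad=2\int_0^\infty e^{-\mu s}G(s)\,ds,\qquad G(s)=\int\big(\chi(t)-\chi(t-s)\big)E(t)\,dt.\end{aligned}\tag{11}$$

Multiplying by $\mu^2/2$ and using $B\ge0$ gives

$$\Big(1-\frac1\mu\Big)\int\chi\,d_\mu\,dt\le\mu^2\int_0^\infty e^{-\mu s}\Big[G(s)+\frac12\int|\chi'(t)|P(t,s)\,dt\Big]ds.$$

As $s\downarrow0$, we have $G(s)=s\int\chi'E+o(s)$. The other term in the bracket is $o(s)$, because $u$ is locally Lipschitz and $a(\cdot+s)\to a$ in $L^1_{\rm loc}$. The bracket is $O(e^{2cs})$ for large $s$, and $\mu^2\int_0^\infty se^{-\mu s}ds=1$. This proves (9). Since $d_\mu\ge0$, the distributional derivative of $E$ is nonpositive.

For a bounded trajectory, take $c=0$ and $\mu=1$ in (11). Let $\chi$ be the trapezoid equal to one on $[2,L]$ and to zero outside $[1,L+1]$. Then $\int|\chi'|=2$ and $|G(s)|\le2s\sup|E|$. Since $B$ is bounded, letting $L\to\infty$ gives $\iint e^{-s}B(t+s,t)\,ds\,dt<\infty$. Thus $\beta$ is integrable. It is also Lipschitz, which proves (10). ∎

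We write $d=-\bar E'$ for the a.e. derivative. By the Lebesgue decomposition of the measure $-d\bar E$, any measurable $g\ge0$ satisfies

$$\int\chi g\,dt\le\int\chi'E\,dt\ \text{ for all test functions }\chi\quad\Longrightarrow\quad g\le d\ \text{ a.e.}\tag{12}$$

### B. Properties of the network

**Lemma 3.** *Along a bounded trajectory, every limit point of $(u(t),\hat a(t))$ is a fixed point.*

*Proof.* Let $(u^*,a^*)$ be a limit point. Variation of constants gives $u(t)=b-W\hat a(t)+e^{-t}(u(0)-b)$, so $u^*+Wa^*=b$.

For any $w$, Fenchel's inequality gives $B(t,s)\ge\psi(u(t))-\psi(w)+\langle a(s),w-u(t)\rangle$. Hence

$$\beta(t)\ge(1-e^{-t})\big(\psi(u(t))-\psi(w)\big)+\langle\hat a(t),w-u(t)\rangle.$$

By (10), $\psi(w)\ge\psi(u^*)+\langle a^*,w-u^*\rangle$ for all $w$. Thus $a^*\in T(u^*)$. ∎

The objective need not be coercive, so boundedness requires a separate argument.

**Lemma 4.** *Under (6), every LCA trajectory is bounded.*

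*Proof.* Since $\|a\|\le\|u\|$, trajectories grow at most exponentially, and Lemma 2 applies. Normalize $\psi(0)=0$. Integrating (6) along rays gives $\psi\le\frac12\|\cdot\|^2$, so $C\ge0$. By Lemma 2, $\Phi a(t)$ is essentially bounded. The equation

$$\tfrac d{dt}\Phi u=-\Phi u+(I-\Phi\Phi^T)\Phi a+\Phi\Phi^Ty$$

then shows that $\Phi u$ is bounded. Thus $\operatorname{dist}(u(t),\ker\Phi)\le R$ for some $R$.

For $\Gamma\subseteq\{1,\dots,N\}$, let $\Pi_\Gamma$ be the orthogonal projection onto $\{x\in\ker\Phi:x_\Gamma=0\}$, and put $\delta_\Gamma(u)=\|u-\Pi_\Gamma u\|$. Seminorms with the same kernel are equivalent. Hence there is $\kappa>0$ such that

$$\delta_{\Gamma\cup\{n\}}(u)\le\kappa\big(\delta_\Gamma(u)+|u_n|\big)\quad\text{for all }\Gamma,n,u.$$

Set $c_0=0$ and $c_{j+1}=c_j+4\kappa^2(c_j+R^2)$, and define

$$\Lambda(u)=\max_\Gamma\big(\|\Pi_\Gamma u\|^2+c_{|\Gamma|}\big)=\|u\|^2+\max_\Gamma\big(c_{|\Gamma|}-\delta_\Gamma(u)^2\big).$$

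Let $\Gamma$ be a maximizer at $u=u(t)$, with $|\Gamma|=j$. Comparison with the empty set gives $\delta_\Gamma^2\le c_j+R^2$. For $n\notin\Gamma$, comparison with $\Gamma\cup\{n\}$ gives

$$\delta_{\Gamma\cup\{n\}}^2\ge c_{j+1}-c_j\ge4\kappa^2\delta_\Gamma^2.$$

Therefore $|u_n|\ge\delta_\Gamma$, and so $(\Pi_\Gamma u)_nu_n\ge0$. For $n\in\Gamma$, we have $(\Pi_\Gamma u)_n=0$. By (6), $u_n-a_n$ is a nonnegative multiple of $u_n$. Since $\Pi_\Gamma u\in\ker\Phi$, it follows that, for a.e. $t$,

$$\tfrac d{dt}\|\Pi_\Gamma u\|^2=-2\langle\Pi_\Gamma u,u-a\rangle\le0.$$

The function $\Lambda(u(t))$ is locally Lipschitz, and a.e. its derivative equals that of a maximizing term. It is therefore nonincreasing, and $\|u(t)\|^2\le\Lambda(u(0))+R^2$. ∎

### C. A Łojasiewicz inequality on the graph of the activation

Assume (4) and fix a closed ball $K$. The graph of $T$ over $K$ is compact and definable. On this graph, $V(a)$ is definable because $\psi^*(a)=\langle u,a\rangle-\psi(u)$.

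Partition $K$ into finitely many $C^2$ cells on which $\psi$ is $C^2$. Let $u$ lie in the cell $S$, and let $a\in T(u)$. The restriction of $\psi-\langle a,\cdot\rangle$ to $S$ has a minimum at $u$. Its Hessian there is a positive semidefinite form $q_{u,a}$ on the tangent space $\operatorname{Tan}_uS$. In a definable chart $\sigma$ of $S$,

$$\partial_i(\psi\circ\sigma)=\langle a,\partial_i\sigma\rangle,\qquad(q_{u,a})_{ij}=\partial_{ij}(\psi\circ\sigma)-\langle a,\partial_{ij}\sigma\rangle.$$

Differentiate the first identity along a $C^1$ curve $(u(r),a(r))$ in the graph of $T$ over $S$. This gives

$$q_{u,a}(u',w)=\langle a',w\rangle\quad\text{for all }w\in\operatorname{Tan}_uS.\tag{13}$$

Put $X=-u-Wa+b$. Let $\mathcal Z$ be the set of pairs $(u,a)$ in the graph over $K$ for which $X$ is tangent to the cell containing $u$. On $\mathcal Z$, define $\rho=\sqrt{q_{u,a}(X,X)}$. Both $\mathcal Z$ and $\rho$ are definable.

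**Lemma 5.** *For every $V^*\in\mathbb R$, there are $r_0>0$ and a positive, continuous, integrable function $\gamma$ on $(0,r_0)$ such that*

$$\gamma\big(V(a)-V^*\big)\,\rho(u,a)\ge1\quad\text{whenever }(u,a)\in\mathcal Z\text{ and }0<V(a)-V^*<r_0.$$

*Proof.* Let $\mathcal Z_r$ be the subset of $\mathcal Z$ where $V=V^*+r$. By o-minimality, it is either empty for all small $r>0$ or nonempty for all small $r>0$. In the first case there is nothing to prove.

In the second case, put $\omega(r)=\inf_{\mathcal Z_r}\rho$. Choose a definable curve $\zeta(r)=(u(r),a(r))\in\mathcal Z_r$ with $\rho(\zeta(r))\le\omega(r)+r$. For small $r$, this curve is $C^1$, lies over one cell, and has bounded monotone coordinates. Thus $\|\zeta'\|$ is integrable. By (13) and the Cauchy–Schwarz inequality for $q$,

$$1=\frac d{dr}V(a(r))=-\langle X,a'\rangle=-q(u',X)\le\rho\sqrt{\langle u',a'\rangle}\le\big(\omega(r)+r\big)\|\zeta'(r)\|.$$

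If $\omega(r)\le r$ for all small $r$, then $\|\zeta'\|\ge1/(2r)$, contradicting integrability. By o-minimality, $\omega(r)>r$ for all small $r$. The choice $\gamma=2\|\zeta'\|$ now works. ∎

**Lemma 6.** *Assume (4). If the state of a trajectory stays in $K$ and $h$ satisfies (5a), then $h(u(t))$ has finite length on $[1,\infty)$, and hence converges.*

*Proof.* We first bound $\rho$ by the dissipation. Consider a time $t$ at which (1) holds and which is a density point of $I_S=\{t':u(t')\in S\}$, where $S$ is the cell containing $u(t)$. Almost every $t$ has these properties. Then $\dot u(t)$ is tangent to $S$, so $(u(t),a(t))\in\mathcal Z$. Write $\rho(t)=\rho(u(t),a(t))$. Taylor's formula on $S$ gives

$$P(t,s)\ge B(t+s,t)=\tfrac12\rho(t)^2s^2+o(s^2)\quad\text{for }t+s\in I_S.$$

Since $P\ge0$ and $t$ is a density point, $\liminf_{\mu\to\infty}d_\mu(t)\ge\rho(t)^2/2$. Fatou's lemma, (9) and (12) yield

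$$\rho^2\le2d\quad\text{a.e.}\tag{14}$$

Next we show that $\sqrt d$ is integrable on $[1,\infty)$. It is locally integrable because $\bar E$ is monotone. Let $V^*=\lim\bar E$. If $\bar E$ reaches $V^*$, then $d=0$ afterwards. Otherwise, Lemma 5 and (14) give $\gamma(\bar E-V^*)\sqrt{2d}\ge1$ for a.e. large $t$. With $\varphi(r)=\int_0^r\gamma$, this implies

$$\sqrt d\le\sqrt2\,\gamma(\bar E-V^*)\,d=-\sqrt2\,\frac{d}{dt}\varphi(\bar E-V^*).$$

The right side is integrable, since $\varphi(\bar E-V^*)$ is nonnegative and nonincreasing.

Finally, put $H(t)=h(u(t))$ and $H_\mu(t)=\mu\int_0^\infty e^{-\mu s}H(t+s)\,ds$. Then $H_\mu\to H$ locally uniformly, and $\dot H_\mu=\mu(H_\mu-H)$. Jensen's inequality and (5a) give $\|\dot H_\mu\|^2\le2d_\mu$. By (9) and weak compactness, $H\in W^{1,2}_{\rm loc}(0,\infty)$, and

$$\int\chi\|\dot H\|^2dt\le2\int\chi'E\,dt$$

for every test function. By (12), $\|\dot H\|\le\sqrt{2d}$ a.e., which proves the lemma. ∎

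## IV. PROOF OF THE RESULTS

*Proof of Theorem 1.* Clearly (i) implies (ii).

Suppose (iii) fails for the fixed points $(u,a)$ and $(u',a')$. The sets $T(w)$ and $T^{-1}(a)$ are convex. By (8), the segment $[a,a']$ is therefore contained in $T(w)$ for every $w\in[u,u']$. Let $\xi(t)=\frac12+\frac14\sin t$, so that $\xi$ and $\xi+\dot\xi$ take values in $[0,1]$. Since $u'-u=-W(a'-a)$, the pair

$$u+\xi(t)(u'-u),\qquad a+\big(\xi(t)+\dot\xi(t)\big)(a'-a)$$

solves (1). Its state is periodic and nonconstant. Hence (ii) implies (iii).

Now assume (iii), and let $\Omega$ be the set of limit points of the state of a bounded trajectory. This set is nonempty and connected. By Lemma 6, it lies in one level set of $h$. By (5b), only finitely many sets $T(u)$ occur for $u\in\Omega$.

By Lemma 3, each point of $\Omega$ is the state of a fixed point. If $u,u'\in\Omega$ and $T(u)=T(u')$, then (8) and (iii) force $u=u'$. Thus $\Omega$ is finite, and hence is a single point $u^*$. This proves (i).

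The graph of $T$ is closed, so every limit point of $a(t)$ lies in $T(u^*)$. This proves the assertion about the output. If $T$ is single-valued and the product in (3) vanishes, then (8) gives $a=a'$, so $u=b-Wa=u'$. The assertion about boundedness is Lemma 4. ∎

*Proof of Theorem 2.* Conditions (4) and (6) hold, and Lemma 1 gives (5). In particular, trajectories are bounded.

(a) By Lemma 6, $h(u_n(t))$ converges, where $h(x)=\int_0^x\sqrt{f'}$. This function vanishes on $[-\lambda,\lambda]$ and is strictly increasing on either side, because $f$ is piecewise $C^1$ and strictly increasing there. Hence $\operatorname{sign}(x)\max\{|x|-\lambda,0\}$ is a continuous function of $h(x)$.

(b) This is the single-valued case of Theorem 1.

(c) Suppose two distinct fixed points satisfy $\langle u-u',a-a'\rangle=0$. Then $v=a-a'\ne0$ and $u-u'=-Wv$. Each term $(u_n-u'_n)v_n$ is nonnegative, so each vanishes. With $\Gamma$ the support of $v$, this says $W_{\Gamma\Gamma}v_\Gamma=0$. The condition on minors forces $\Gamma=\{i\}$ for some $i$.

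The principal minors of order two are $-W_{ni}^2$. Hence $u_n\ne u'_n$ and $a_n=a'_n$ for all $n\ne i$. By (7), this forces $a_n=0$. Since $W_{ii}=0$, we obtain $u_i=u'_i=\Phi_i^Ty$. But $a_i\ne a'_i$, so this number is a jump point of $f$, a contradiction.

Thus (iii) holds, and distinct fixed points have distinct states. Theorem 1 and Lemma 3 give the convergence of $(u,\hat a)$.

For $M\ge2$, the dictionaries form a connected analytic manifold. Each principal minor of order at least two is analytic on it and is nonzero when all columns coincide, so it vanishes only on a null set. Since $f$ has at most countably many jumps, the excluded signals also form a null set for each $\Phi$. ∎

For the last theorem, we prescribe a spiraling motion on a semialgebraic set and then find a convex potential that produces it.

*Proof of Theorem 3.* Put

$$p=1+\frac1\alpha=2+\frac1m,\qquad k=m(2m+1),\qquad L=2k+2m+1,\qquad\mathcal J=\{0\}\cup\{m,\dots,k\}.$$

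The symbol $\lesssim$ hides constants depending only on $m$.

*Step 1: a kernel.* Consider points $z=(r,\theta)\in[0,1]\times(\mathbb R/2\pi\mathbb Z)^{\mathcal J}$. For two such points and a function $F$, write $\Delta F=F(z)-F(z')$. Let $\eta_j\in[-\pi,\pi]$ represent $\theta_j-\theta'_j$, and put

$$\varepsilon=rr',\qquad\bar r=\max(r,r'),\qquad x_j=\varepsilon^j\sin\eta_j,$$

with $\varepsilon^0=1$. Define

$$\begin{aligned}Q={}&4(\Delta r)^2+(r^2-r'^2)x_0+\varepsilon x_0^2+(x_0-\varepsilon^mx_m)^2\\&+\varepsilon\sum_{j=m}^{k-1}(x_j-x_{j+1})^2+\sum_{j\in\mathcal J}\varepsilon^{2j}(1-\cos\eta_j)^2.\end{aligned}\tag{15}$$

Since $r+r'\le|\Delta r|+2\sqrt\varepsilon$, the first three terms sum to at least $(\Delta r)^2+\varepsilon x_0^2/2$. Consequently, for $m\le j\le k$,

$$\varepsilon(x_j-x_k)^2\lesssim Q,\qquad\varepsilon^{2m+1}x_j^2\lesssim Q,\qquad x_j^4\lesssim\varepsilon^{2j}Q.\tag{16}$$

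The first bound follows by telescoping. The second holds for $j=m$ because $Q$ controls $\varepsilon x_0^2$ and $(x_0-\varepsilon^mx_m)^2$, and it extends to all $j$ by the first. The third uses $\sin^2\eta\le2(1-\cos\eta)$.

Suppose $s>0$, $\varepsilon^sw^2\lesssim Q$ and $w^4\lesssim\varepsilon^{2ms}Q$. Raising these bounds to the powers $1-\frac1{2m}$ and $\frac1{2m}$ and multiplying gives $|w|^p\lesssim Q$. (If $\varepsilon=0$, then $w=0$.) By (16), this applies to $(w,s)=(x_k,2m+1)$ and to $(w,s)=(x_j-x_k,1)$. Hence $|x_j|\lesssim Q^{1/p}$ for $j\ge m$. The same bound holds for $j=0$, since $|x_0|\le\sqrt Q+|x_m|$ and $Q$ is bounded.

Using $|\eta_j|\lesssim|\sin\eta_j|+1-\cos\eta_j$, we conclude that

$$|\Delta r|+\sum_{j\in\mathcal J}\varepsilon^j|\eta_j|\lesssim Q^{1/p}.\tag{17}$$

We also have

$$\bar r^{2L}\big((\Delta r)^2+\|\eta\|^2\big)\lesssim(\Delta r)^2+\varepsilon^L\|\eta\|^2\lesssim Q.\tag{18}$$

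For the first inequality, note that either $\varepsilon\ge\bar r^2/2$ or $|\Delta r|\ge\bar r/2$. The second follows from the bound on the first three terms of (15), the middle bound in (16), and the last sum in (15).

*Step 2: the network.* Expand the squares in (15). Apart from its first two terms, $Q$ is a linear combination of functions $\varepsilon^\ell(1-\cos\langle\nu,\eta\rangle)$, where $\nu\in\mathbb Z^{\mathcal J}$ and the integer $\ell$ satisfies $\ell\ge2j$ whenever $\nu_j\ne0$. Moreover,

$$2\varepsilon^\ell(1-\cos\langle\nu,\eta\rangle)=\big|\Delta(r^\ell e^{i\langle\nu,\theta\rangle})\big|^2-\big|\Delta(r^\ell)\big|^2,$$

$$(r^2-r'^2)x_0=-\operatorname{Im}\Big[\overline{\Delta(e^{i\theta_0})}\;\Delta(r^2e^{i\theta_0})\Big].$$

Let $F(z)$ list $r$, the powers $r^\ell$ that occur, and the real and imaginary parts of $e^{i\theta_0}$, $r^2e^{i\theta_0}$ and the functions $r^\ell e^{i\langle\nu,\theta\rangle}$ that occur. Then $Q=\langle\Delta F,\Sigma\,\Delta F\rangle$ for a constant symmetric matrix $\Sigma$. The first identity, the restriction on $\ell$, and (17) give $\|\Delta F\|^p\lesssim Q$. Set

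$$U=\begin{pmatrix}F\\\frac12\Sigma F\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

Then

$$\langle\Delta U,J\Delta U\rangle=Q,\qquad\|\Delta U\|^p\lesssim Q.\tag{19}$$

For $\Phi=[I,-I]$ and $y=0$, the LCA has $W=-J$ and $b=0$.

*Step 3: the motion.* Comparing second-order terms at $z=z'$ in (15) and (19) gives

$$\begin{aligned}\langle dU,J\,dU\rangle={}&3\,dr^2+(dr+r\,d\theta_0)^2+(d\theta_0-r^{4m}d\theta_m)^2\\&+r^2\sum_{j=m}^{k-1}\big(r^{2j}d\theta_j-r^{2j+2}d\theta_{j+1}\big)^2.\end{aligned}$$

Let $n=3L+1$, and let $Y$ be the vector field

$$\dot r=-r^n,\qquad\dot\theta_0=r^{n-1},\qquad\dot\theta_j=r^{n-1-2m-2j}\quad(m\le j\le k).\tag{20}$$

It annihilates every linear form in parentheses above. Hence $Z=dU(Y)$ satisfies

$$\langle JZ,dU\rangle=d\phi,\qquad\phi=-\frac{3r^{n+1}}{n+1}.\tag{21}$$

All exponents in (20) are at least $2L+1$, so $Z$ is $r^{2L+1}$ times a smooth map.

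Define $A=J(U+Z)$ and $\Psi=\frac12\langle U,JU\rangle+\phi$. These will be the gradient and the value of $\psi$ at $U$. We have

$$D(z,z'):=\Delta\Psi-\langle A(z'),\Delta U\rangle=\tfrac12Q+R,\qquad R=\Delta\phi-\langle JZ(z'),\Delta U\rangle.$$

By (21), $R$ and its first derivatives in $z$ vanish at $z=z'$. Its second derivatives along the segment from $z'$ to $z$ are $O(\bar r^{2L+1})$. Taylor's formula and (18) give $|R|\lesssim\bar rQ$. Similarly,

$$\|\Delta Z\|\lesssim\bar r^{2L}\big(|\Delta r|+\|\eta\|\big)\lesssim\sqrt Q.$$

Together with (19), this shows that there are $r_0,c>0$ such that

$$D(z,z')\ge Q/4\ge c\|\Delta A\|^p\quad\text{for }r,r'\le r_0.\tag{22}$$

From now on, $z$ ranges over the compact set $r\le r_0$.

*Step 4: the potential.* We use the formula of [16, Theorem 5.5] and include its short verification. Put $l_z(w)=\Psi(z)+\langle A(z),w-U(z)\rangle$. The exponents $p$ and $1+\alpha$ are conjugate. By (22) and Young's inequality, there is $\kappa>0$ such that

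$$l_z(w)-l_{z'}(w)=D(z,z')+\langle\Delta A,w-U(z)\rangle\ge-\kappa\|w-U(z)\|^{1+\alpha}.$$

Let $\psi$ be the convex envelope of

$$w\longmapsto\min_z\big\{l_z(w)+\kappa\|w-U(z)\|^{1+\alpha}\big\}.$$

Then $l_z\le\psi\le l_z+\kappa\|\cdot-U(z)\|^{1+\alpha}$ for every $z$. Thus $\psi$ is finite and $\nabla\psi(U(z))=A(z)$.

Each function $g$ in the minimum satisfies

$$g(w+v)+g(w-v)-2g(w)\le2\kappa\|v\|^{1+\alpha}.$$

This bound passes to the minimum. It also passes to the convex envelope, by shifting all points of a convex combination by $\pm v$. For $a\in\partial\psi(w)$, it gives

$$0\le\psi(w+v)-\psi(w)-\langle a,v\rangle\le2\kappa\|v\|^{1+\alpha}.$$

Hence $\psi$ is differentiable, and $\langle\nabla\psi(w')-\nabla\psi(w),v\rangle\le2\kappa\|w'-w+v\|^{1+\alpha}$. Maximizing over $\|v\|=\|w'-w\|$ shows that $\nabla\psi$ is $\alpha$-Hölder.

The maps $U$, $A$ and $\Psi$ are polynomials in $r$, $\cos\theta_j$ and $\sin\theta_j$, and $\alpha$ is rational. By the theorems of Carathéodory and Tarski–Seidenberg, $\psi$ is semialgebraic.

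*Step 5: the trajectory.* Let $z(t)$ solve (20) with $r(0)=r_0$. Put $u=U(z(t))$ and $a=A(z(t))=\nabla\psi(u)$. Then $\dot u=Z=-u+Ja$, so this is a bounded LCA trajectory.

We have $r(t)\to0$, and $\theta_0(t)+\log r(t)$ is constant. Thus $\theta_0(t)\to\infty$. Since $\cos\theta_0$ is a coordinate of $u$, the state does not converge. Since $a-Ju=JZ\to0$, neither does the output. ∎

## V. EXAMPLE

An exact solution shows why Theorem 2(c) needs a condition on the signal. Take hard thresholding, with $f(x)=x$ for $|x|>\lambda$ and $f(x)=0$ otherwise. Let $\Phi$ be any dictionary in which $\Phi_1$ is not orthogonal to all the other columns, and let $y=\lambda\Phi_1$. With $\xi(t)=\frac12+\frac14\sin t$, set

$$u_1=\lambda,\qquad a_1=\lambda(\xi+\dot\xi),\qquad u_n=\lambda W_{n1}(1-\xi),\qquad a_n=0\quad(n\ne1).$$

Since $|W_{n1}|\le1$, all nodes other than the first stay below threshold, and substitution verifies (1). The first node remains at the jump while its output varies in $[0,\lambda]$, which drives the inactive states periodically. Thus the full state does not converge. Its part above threshold is identically zero, in agreement with Theorem 2(a).

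## VI. SUMMARY

For symmetric networks with a tame activation satisfying (5), the states of all bounded Filippov trajectories converge exactly when the fixed points satisfy (3). The class includes all tame monotone entry-wise activations and all locally Lipschitz gradients of tame convex functions. For LCA thresholding functions, trajectories are always bounded and their part above threshold always converges. The full state converges if the function is continuous or the data are generic. For general non-separable activations, tameness together with a Hölder exponent below one does not suffice.

We have not established (5) for discontinuous group or singular value thresholding. In addition, the dimension in Theorem 3 grows as $\alpha$ tends to one, and we do not know the critical Hölder exponent in a fixed dimension.
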